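# The Growth Factor of Optimally Conditioned Rank Two Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schnabel showed that, in more than two variables, confining Davidon's optimally conditioned quasi-Newton update to the convex class costs a factor of less than 32/27 in conditioning relative to the previous matrix. We ask what it costs to leave the convex class, when conditioning is measured relative to the true inverse Hessian. On a strictly convex quadratic in $n\ge2$ variables the convex class never increases this condition number. We prove that Davidon's update increases it by a factor of at most $2^{n-2}$, however many updates are made, and that this constant is best possible even with exact line searches. If every line search has the same small nonzero relative error, an initial condition number polynomial in $n$ can become exponential. This cannot happen with exact searches. The same analysis proves local Q-superlinear convergence of the update with unit steps, under the usual hypotheses. We use ordinary secant pairs throughout, without Davidon's projections.

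## 1. Introduction

A quasi-Newton method for minimizing $f:R^n\to R$ keeps a symmetric positive definite (s.p.d.) approximation $H$ to the inverse Hessian, and moves from $x$ to $\bar x=x-\alpha H\nabla f(x)$. With $s=\bar x-x$, $y=\nabla f(\bar x)-\nabla f(x)$ and

$$a=\langle y,Hy\rangle,\qquad b=\langle y,s\rangle,\qquad c=\langle s,H^{-1}s\rangle,$$

the Broyden family of updates is

$$\bar H(\phi)=H+\frac{ss^T}{b}-\frac{Hyy^TH}{a}+\phi\,a\Big(\frac sb-\frac{Hy}{a}\Big)\Big(\frac sb-\frac{Hy}{a}\Big)^T. \tag{1.1}$$

The convex class, $0\le\phi\le1$, runs from the DFP update to the BFGS update. Let $K$ denote the spectral condition number. For $n>2$, Davidon (1975) minimized $K(H^{-1/2}\bar HH^{-1/2})$ over the positive definite members of (1.1), and obtained the optimally conditioned (OC) update. Schnabel (1976) proved that the best member of the convex class comes within a factor 32/27 of this minimum. He recommended the restricted update because the convex class has other good properties.

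One of these concerns a quadratic $f$ with s.p.d. Hessian $G$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $G^{1/2}HG^{1/2}$, and define the *true condition number*

$$\kappa(H)=\frac{\max(\lambda_n,1)}{\min(\lambda_1,1)}.$$

After the first update one eigenvalue equals 1, so that $\kappa(H)=K(G^{1/2}HG^{1/2})$. This quantity governs the guaranteed progress of an exact line search (Oren and Luenberger (1974)). Fletcher (1970) showed that an update in the convex class moves each $\lambda_i$ toward 1, so that $\kappa$ cannot increase, and that this monotonicity can fail for other $\phi$.

Schnabel thus measured what the restriction costs. Our purpose is to measure what it saves, by finding how far optimal conditioning can raise $\kappa$ during a run. Multiplying together the quantities that Davidon minimizes gives a bound which grows with the number of updates. We know of no earlier bound that is independent of this number. We prove that

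$$\kappa(H_k)\le 2^{\min(k,\,n-2)}\,\kappa(H_0)$$

for arbitrary steps on a quadratic, and that $2^{n-2}$ cannot be replaced by a smaller constant, even with exact line searches. We call this constant the growth factor, by analogy with the factor $2^{n-1}$ of partial pivoting (Wilkinson (1961)).

The proof extends Fletcher's theorem. Under the OC update an eigenvalue may move away from 1, but only if eigenvalues on the other side move toward 1. Each of those can pay for at most a factor of two in the entire run.

This also bears on Schnabel's other reservation, the lack of convergence proofs outside the convex class. Local superlinear convergence was established for DFP and BFGS by Broyden, Dennis and Moré (1973). It was extended to bounded parameters by Stachurski (1981), and to the convex class by Griewank and Toint (1982). Rodomanov and Nesterov (2021) give explicit rates for the convex class. Byrd, Liu and Nocedal (1992) study parameters beyond the BFGS end, and Liu and Han (2001) treat a different update that can leave the class. Davidon's parameter can leave the class at either end, and it is unbounded however close $H$ is to the true inverse Hessian. We show that local superlinear convergence nevertheless holds.

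Section 2 puts the updates in a convenient form. Section 3 contains the bound, the examples and the convergence theorem. Section 4 discusses the consequences for the choice of update.

## 2. Optimal Conditioning on a Quadratic

If $ac=b^2$, all the updates (1.1) coincide, and we regard them as belonging to the convex class. Otherwise $ac>b^2$, and Davidon's parameter is

$$\phi_{OC}=\begin{cases}\dfrac{b(c-b)}{ac-b^2}, & b\le \dfrac{2ac}{a+c},\\[2mm] \dfrac{b}{b-a}, & b>\dfrac{2ac}{a+c}.\end{cases} \tag{2.1}$$

The second formula gives the symmetric rank one (SR1) update. We take (2.1) as the definition for all $n\ge2$. Call an update *admissible* if $\phi$ lies in the smallest interval containing $0$, $1$ and $\phi_{OC}$. Our bound on the growth factor allows a different admissible choice at each step.

Until Section 3.4 we assume that $y=Gs$ for a fixed s.p.d. $G$. Formulas (1.1) and (2.1) are invariant under linear changes of variables and under a common scaling of $s$ and $y$. We may therefore take $G=I$ and, when studying a single update, $s=y=e_1$. Then $b=1$ and

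$$H=\begin{pmatrix}a&h^T\\h&M\end{pmatrix},\qquad \bar H(\phi)=\begin{pmatrix}1&0\\0&L\end{pmatrix},\qquad L=M+\frac{\phi-1}{a}hh^T. \tag{2.2}$$

Block elimination gives

$$H^{-1}e_1=c\,(1,-M^{-1}h),\qquad h^TM^{-1}h=a-1/c,\qquad \det M=c\det H. \tag{2.3}$$

Consequently

$$D:=\frac{\det\bar H}{\det H}=\frac{1+\phi(ac-1)}{a}.$$

When $h\neq0$ the number $D$ determines the update, which is positive definite exactly when $D>0$. Its value is $1/a$ for DFP, $c$ for BFGS, $c/a$ for the first formula in (2.1), and $(c-1)/(1-a)$ for SR1. The first formula applies when $1/a+1/c\le2$.

We keep Schnabel's three cases.

- Case 1: $a,c\ge1$. Here $0\le\phi_{OC}\le1$.
- Case 2: $c<1<a$. Here $\phi_{OC}<0$.
- Case 3: $a<1<c$. Here $\phi_{OC}>1$, and

$$D_{OC}=\min\Big\{\frac ca,\ \frac{c-1}{1-a}\Big\}. \tag{2.4}$$

By the Sherman–Morrison formula, $\bar H^{-1}$ is obtained from $H^{-1}$ by an update of the form (2.2), with $a$ and $c$ exchanged and $D$ replaced by $1/D$. The listed values of $D$ show that inversion preserves the convex class, the OC update and admissibility. It also preserves $\kappa$, and it exchanges Cases 2 and 3. We refer to this symmetry as duality.

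Write $\bar\lambda_1\le\dots\le\bar\lambda_n$ for the eigenvalues of $\bar H$. The word "between" always includes the endpoints.

**Lemma 2.1** (Fletcher (1970)). *If $0\le\phi\le1$, each $\bar\lambda_i$ lies between $\lambda_i$ and $1$.*

*Proof.* We have $M-hh^T/a\preceq L\preceq M$. The upper bound is a principal submatrix of $H$, and the inverse of the lower bound is a principal submatrix of $H^{-1}$. Hence the eigenvalues $\nu_i$ of $L$ satisfy $\lambda_i\le\nu_i\le\lambda_{i+1}$. Put $\nu_0=0$ and $\nu_n=\infty$. Then $\bar\lambda_i$ is the point of $[\nu_{i-1},\nu_i]$ nearest to 1, and this interval contains $\lambda_i$. ∎

**Lemma 2.2.** *An admissible $\bar H$ lies between $\bar H(1)$ and $(D/c)\bar H(1)$ in the semidefinite order. If $\phi>1$ and $h\ne0$, then $1\le D/c\le 2-1/c$. Every admissible update satisfies $\kappa(\bar H)\le2\kappa(H)$.*

*Proof.* The matrix $\bar H(1)^{-1}\bar H$ has $n-1$ unit eigenvalues, and its determinant is $D/c$. This proves the first assertion. If $\phi>1$ and $h\ne0$ we are in Case 3, and (2.4) gives

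$$1\le\frac Dc\le\min\Big\{\frac1a,\frac{1-1/c}{1-a}\Big\}\le\frac{1+(1-1/c)}{a+(1-a)}=2-\frac1c .$$

The last assertion follows from Lemma 2.1 and duality. ∎

For the examples we take $f(x)=\frac12\|x\|^2$ and write $d=Hx$. A line search has *relative error* $r$ if its step length is $1-r$ times the exact one.

**Lemma 2.3.** *Let $d=\delta e_1\neq0$. After a line search with relative error $r\in(-1,1)$ and the update (2.2),*

$$\bar x=\delta c\,(r,\,-M^{-1}h),\qquad \bar d=\bar H\bar x=\delta\,(rc,\,-Dh).$$

*Proof.* By (2.3), $x=\delta c(1,-M^{-1}h)$. The exact step length is $\langle x,d\rangle/\|d\|^2=c$, and $LM^{-1}h=(D/c)h$. ∎

## 3. The Loss From Optimal Conditioning

In Section 3.1 we find quantities that no admissible update can increase. Sections 3.2 and 3.3 examine the growth that occurs with exact and with inexact line searches. Section 3.4 treats nonquadratic functions.

### 3.1 Growth with arbitrary steps

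Lemma 2.1 and duality leave only Case 3, with $h\neq0$ and $1<\phi\le\phi_{OC}$. Put $\xi=a\phi/(\phi-1)$. Then

$$L=M+\frac{hh^T}{\xi-a},\qquad D=\frac{c\xi-1}{\xi-a}.$$

By (2.4), $\phi$ is at most the SR1 value $1/(1-a)$, which means that $\xi\ge1$. Also $aD\le c$. On substituting $c=(1+D(\xi-a))/\xi$, this inequality becomes

$$\xi^2\le\frac1D+(\xi+1)(\xi-a). \tag{3.1}$$

**Lemma 3.1.** *In this situation, suppose that $\xi$ is not an eigenvalue of $H$, and let $q$ be the number of eigenvalues below $\xi$. Then $\bar\lambda_i$ lies between $\lambda_i$ and $1$ for $i\le q$, and $\bar\lambda_i\ge\lambda_i$ for $i>q$. Moreover*

$$\prod_{i>q}\frac{\bar\lambda_i}{\lambda_i}\ \le\ \prod_{\lambda_i<1}\frac{2-\lambda_i}{2-\bar\lambda_i}. \tag{3.2}$$

*Proof.* The matrix $L-\xi I$ is the Schur complement of the negative entry $a-\xi$ in $H-\xi I$. Hence $q\ge1$, and $L$ has $q-1$ eigenvalues below $\xi$ and $n-q$ above it. Number them

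$$\nu_1\le\dots\le\nu_{q-1}<\xi<\nu_{q+1}\le\dots\le\nu_n .$$

Since $(L-\xi I)^{-1}$ is a principal submatrix of $(H-\xi I)^{-1}$, Cauchy's interlacing theorem gives

$$\lambda_i\le\nu_i\le\lambda_{i+1}\quad(i<q),\qquad \lambda_i\le\nu_i\quad(i>q).$$

Because $\xi\ge1$, the numbers $\bar\lambda_1,\dots,\bar\lambda_q$ are $1,\nu_1,\dots,\nu_{q-1}$ rearranged, and $\bar\lambda_i=\nu_i$ for $i>q$. The first assertions follow as in Lemma 2.1.

Let $R$ be the left side of (3.2), and put

$$F(z)=\prod_{i\le q}(z-\lambda_i)\Big/\prod_{i<q}(z-\nu_i).$$

Then $1/D=-F(0)/R$. The identity $\det(\xi I-H)=(\xi-a)\det(\xi I-L)$ gives

$$\xi-a=F(\xi)\prod_{i>q}\frac{\lambda_i-\xi}{\nu_i-\xi}\le\frac{F(\xi)}R. \tag{3.3}$$

Thus (3.1) implies that

$$\xi^2R\le-F(0)+(\xi+1)F(\xi). \tag{3.4}$$

The zeros and poles of $F$ interlace, so

$$F(z)=z-z_0-\sum_{i<q}\frac{\beta_i}{z-\nu_i},\qquad \beta_i\ge0.$$

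Consider the linear functional $\psi\mapsto-\psi(0)+(\xi+1)\psi(\xi)-\xi\psi(\xi+1)$. It vanishes on affine functions. On $1/(z-\nu)$, with $0<\nu<\xi$, its value is

$$\frac1\nu+\frac{\xi+1}{\xi-\nu}-\frac{\xi}{\xi+1-\nu}>0.$$

It is therefore nonpositive on $F$, and (3.4) gives

$$R\le\frac{F(\xi+1)}{\xi}=\prod_{i\le q}\frac{\xi+1-\lambda_i}{\xi+1-\bar\lambda_i}.$$

A factor with $\lambda_i\ge1$ is at most 1. A factor with $\lambda_i<1$ is at most $(2-\lambda_i)/(2-\bar\lambda_i)$, because $\xi\ge1$ and $\lambda_i\le\bar\lambda_i\le1$. ∎

Put $\tau_i(H)=\max(\lambda_i,1/\lambda_i)$. For $S\subseteq\{1,\dots,n\}$ define

$$V_S(H)=\prod_{i\in S}\tau_i\ \prod_{i\notin S}\Big(2-\frac1{\tau_i}\Big).$$

**Theorem 3.2.** *If $y=Gs$ and $\bar H$ is admissible, then $V_S(\bar H)\le V_S(H)$ for every $S$. Hence any sequence of admissible updates with $y_k=Gs_k$ satisfies*

$$\tau_j(H_k)\le\tau_j(H_0)\prod_{i\ne j}\Big(2-\frac1{\tau_i(H_0)}\Big),\qquad j=1,\dots,n, \tag{3.5}$$

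$$\kappa(H_k)\le\kappa(H_0)\prod_{i=2}^{n-1}\Big(2-\frac1{\tau_i(H_0)}\Big). \tag{3.6}$$

*Proof.* Both $2-1/\tau$ and $\tau/(2-1/\tau)$ are increasing for $\tau\ge1$. Lemma 2.1 therefore settles the convex class.

In the situation of Lemma 3.1, whether or not $i\in S$, the update multiplies the $i$th factor of $V_S$ by at most

- $\bar\lambda_i/\lambda_i$, if $i>q$;
- $(2-\bar\lambda_i)/(2-\lambda_i)$, if $\lambda_i<1$;
- $1$, otherwise.

By (3.2) the product of these numbers is at most 1. The finitely many $\phi$ for which $\xi$ is an eigenvalue follow by continuity, and Case 2 follows by duality.

All factors of $V_S$ are at least 1, so $S=\{j\}$ gives (3.5). If $\lambda_1(H_0)\le1\le\lambda_n(H_0)$, then $S=\{1,n\}$ gives (3.6).

If $H\preceq I$, Case 2 cannot occur, and $q=n$ in Lemma 3.1. All eigenvalues then move toward 1, and $\bar H\preceq I$. Thus $\kappa$ never increases when $H_0\preceq I$, nor, by duality, when $H_0\succeq I$. ∎

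The product in (3.5) gives the correct rate of growth even when $H_0$ is very accurate. In the next lemma the steps need not be quasi-Newton steps.

**Lemma 3.3.** *If the eigenvalues of $H_0$ satisfy $\lambda_{n-1}<1<\lambda_n$, there are $n-1$ pairs $(s,Gs)$ for which the OC update gives*

$$\lambda_n(H_{n-1})-1\ge(\lambda_n-1)\prod_{i<n}(2-\lambda_i).$$

*Proof.* Work in the plane of two eigenvectors, with eigenvalues $\mu<1<\Lambda$. Rotate a unit vector $s$ from the first toward the second. The quantity $a+c-2ac$ is positive at the start, and is negative when $a$ reaches 1. Choose $s$ with $a<1$ where it vanishes.

The two formulas (2.1) then agree, so $\xi=1$ and (3.1) is an equality. The update acts only on this plane, and by Lemma 3.1 its new eigenvalues are $1$ and $\bar\Lambda\ge\Lambda$. From (3.1) and the equality in (3.3),

$$1=\mu\frac{\Lambda}{\bar\Lambda}+2(1-\mu)\frac{\Lambda-1}{\bar\Lambda-1}\ge(2-\mu)\frac{\Lambda-1}{\bar\Lambda-1}.$$

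Apply this with $\mu=\lambda_1,\dots,\lambda_{n-1}$ in turn, taking for $\Lambda$ the current largest eigenvalue. ∎

For example, eigenvalues $1-\epsilon,\dots,1-\epsilon,1+\epsilon$ can lead to $\kappa(H_{n-1})>\epsilon(1+\epsilon)^{n-1}$.

### 3.2 Growth with exact line searches

**Lemma 3.4.** *Let $1\le k\le n-2$. There are starting data for which the OC method, with exact line searches on $\frac12\|x\|^2$, makes $\kappa(H_k)/\kappa(H_0)$ arbitrarily close to $2^k$.*

*Proof.* We first work in $R^{k+1}$. Fix $a>1$ and $\epsilon>0$. Put $p=2-1/a$, $p_1=\dots=p_k=p$ and $p_{k+1}=\epsilon$. Define

$$w_i=\sqrt{a-p}\;e_i+\sqrt{ap_{i+1}}\;e_{i+1}\qquad(1\le i\le k),$$

$$H_j=\sum_{i\le j}e_ie_i^T+p_{j+1}e_{j+1}e_{j+1}^T+\sum_{i=j+1}^kw_iw_i^T\qquad(0\le j\le k).$$

Thus $H_j=Z_jZ_j^T$, where $Z_j$ is upper bidiagonal with columns $e_1,\dots,e_j,\sqrt{p_{j+1}}\,e_{j+1},w_{j+1},\dots,w_k$.

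For $j<k$ and $s=e_{j+1}$ we have $\langle s,H_js\rangle=a$ and $c=1/p$. The OC update therefore has $D=1/(pa)$. By (2.2), an update replaces row and column $j+1$ by those of $I$, and otherwise changes only the next diagonal entry. The matrix $H_{j+1}$ has this form, and the bidiagonal factors show that $\det H_{j+1}/\det H_j=1/(pa)$. Hence $H_{j+1}$ is the OC update of $H_j$. By Lemma 2.3, exact line searches from $x_0=H_0^{-1}e_1$ produce steps along $e_1,\dots,e_k$, as required.

We have $H_k=\mathrm{diag}(1,\dots,1,\epsilon)$. The matrix $H_0$ depends on $\epsilon$ only through a scaling of its last row and column by $\sqrt\epsilon$. Back substitution therefore gives

$$\lim_{\epsilon\to0}\frac{\epsilon}{\lambda_1(H_0)}=\epsilon\,\|Z_0^{-1}e_{k+1}\|^2=\chi^k+\frac1a\sum_{i=0}^{k-1}\chi^i,\qquad \chi=\frac1p-\frac1a .$$

This tends to $2^{-k}$ as $a\to\infty$.

Finally, adjoin $n-k-1\ge1$ coordinates on which $x_0$ vanishes and on which $H_0$ is its largest eigenvalue times the identity. The iteration leaves these coordinates alone. For small $\epsilon$ we then have $\kappa(H_k)/\kappa(H_0)=\lambda_1(H_0)/\epsilon$. ∎

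Lemma 2.2, Theorem 3.2 and Lemma 3.4 together give the main result.

**Theorem 3.5.** *Let $n\ge2$, and let $G$ and $H_0$ be s.p.d. Let $H_1,H_2,\dots$ be generated by admissible updates from arbitrary nonzero pairs $(s_k,Gs_k)$. Then*

$$\kappa(H_k)\le2^{\min(k,\,n-2)}\,\kappa(H_0)\qquad\text{for all }k.$$

*For each $k\le n-2$ the constant is best possible, even for the OC method with exact line searches. In particular, the growth factor of the OC update is exactly $2^{n-2}$.*

The examples of Lemma 3.4 start from an ill conditioned matrix. With exact line searches this is unavoidable.

**Lemma 3.6.** *The OC method with exact line searches on a strictly convex quadratic satisfies $\kappa(H_k)\le2\kappa(H_0)^2$.*

*Proof.* Let $H_k'$ be obtained from $H_0$ by BFGS updates with the same steps. Adding a multiple of $ss^T$ to $H$ does not alter its BFGS update. Also, $\bar H-\bar H(1)$ is a multiple of $\bar d\bar d^T$, by (2.2) and Lemma 2.3. It follows by induction that $H'_{k+1}$ is the BFGS update of $H_k$. This observation goes back to Dixon (1972).

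Let $u=\max(\lambda_n(H_0),1)$. Lemma 2.1 gives $H'_k\preceq uI$ and $\kappa(H'_k)\le\kappa(H_0)$. By Lemma 2.2, $H_k\preceq2uI$, so $a\le2u$ at every step. The OC update has $D\ge c/a$ in Cases 1 and 2, and $D\ge c$ in Case 3. Thus $1/(2u)\le D/c\le2$, and Lemma 2.2 gives

$$\kappa(H_{k+1})\le2u\,\kappa(H'_{k+1})\le2\kappa(H_0)^2.\qquad∎$$

### 3.3 Growth with inexact line searches

We now show that no bound polynomial in $n$ and $\kappa(H_0)$ survives a fixed error in the line search. Fix $0<|r|<1$, and put

$$\theta_r=\frac{1+r^2}{1+|r|}<1.$$

In this subsection $n$ is large, and implied constants depend only on $r$.

We construct a run in which $a$ and $c$ stay constant for $n-1$ steps. During these steps $\langle x,Hx\rangle$ decreases geometrically, while one coordinate of $x$ does not move. As in Akaike's (1959) study of steepest descent, we view the iteration as a map on spectral measures.

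Let $a=n^2$. For $\zeta\in[0,1]$ define $c$ and $N$ by

$$\frac1c=1+\zeta-\frac\zeta a,\qquad N=1+|r|-\frac{\zeta+\sqrt{(a-\zeta)(1-\zeta)}}{a}.$$

We choose $\zeta$ so that

$$cN^2=1+r^2-\frac1{ac}. \tag{3.7}$$

After division by $c$, this equation reads $(1+|r|)^2=(1+\zeta)(1+r^2)+O(1/n)$, uniformly in $\zeta$. By the intermediate value theorem it has a root $\zeta=2|r|/(1+r^2)+O(1/n)$. Put

$$\theta=cN,\qquad U=aN,\qquad \Delta=\frac{a-\zeta}U,\qquad \rho=|r|\,a\sqrt{\frac{1-\zeta}{a-\zeta}} .$$

Then $\theta=\theta_r+O(1/n)$, $\Delta\to1/(1+|r|)$, $U\asymp n^2$ and $\rho\asymp n$.

Since $1/c$ tends to a limit less than 2, the first formula in (2.1) applies to any pair $(H,d)$ having these values of $a$ and $c$. The definition of $c$ gives $(1-\zeta c)/(a-\zeta)=c/a$. Comparing determinants, we see that the OC update is

$$L=M-\frac{hh^T}{a-\zeta}.$$

For such a pair, define

$$m(z)=\frac{\langle d,(H-zI)^{-1}d\rangle}{\|d\|^2},\qquad W(z)=1+(z-\zeta)m(z).$$

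Block elimination gives $h^T(M-zI)^{-1}h=a-z-1/m$. By the Sherman–Morrison formula,

$$h^T(L-zI)^{-1}h=(a-\zeta)^2\,\frac mW-(a-\zeta).$$

Lemma 2.3, with $D=c/a$, now yields

$$\langle\bar d,(\bar H-zI)^{-1}\bar d\rangle=\theta^2\|d\|^2\,\Phi m,\qquad \Phi m:=\frac{r^2}{N^2(1-z)}+\frac{\Delta^2m}{W}-\frac\Delta U. \tag{3.8}$$

The same lemma, with (2.3) and (3.7), yields

$$\langle\bar x,\bar d\rangle=c^2\Big(1+r^2-\frac1{ac}\Big)\|d\|^2=c\,\theta^2\|d\|^2. \tag{3.9}$$

**Lemma 3.7.** *Let $t_\pm=(\sqrt U\pm\sqrt{U-\rho})^2$. There is a probability measure $\sigma$ on $[1,1+4U]$, with mean $a$, whose transform $m_*(z)=\int d\sigma(\lambda)/(\lambda-z)$ satisfies*

$$\Phi m_*=m_*,\qquad c-m_*(0)\ge(1-\theta)\Delta .$$

*Moreover, $\sigma$ dominates a fixed positive multiple of the semicircle law on $[1+t_-,1+t_+]$.*

*Proof.* From (3.8) we have $1+(z-\zeta)\Phi m=T-\Delta^2/W$, where

$$T(z)=1+\Delta^2+(z-\zeta)\Big(\frac{r^2}{N^2(1-z)}-\frac\Delta U\Big).$$

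With $t=z-1$, we claim that

$$T=\Delta\Big(2-\frac{(t+\rho)^2}{Ut}\Big). \tag{3.10}$$

The coefficients of $t$ agree, and those of $1/t$ agree by the definition of $\rho$. The definition of $N$ gives

$$1-\Delta=|r|/N-\sqrt{\Delta(1-\zeta)/U},$$

and squaring this shows that the constant terms agree.

Let $\mu$ be the law of Marchenko and Pastur (1967) with mass $\rho/U$ at $0$ and density

$$\frac{\sqrt{(t_+-u)(u-t_-)}}{2\pi Uu},\qquad t_-\le u\le t_+.$$

It is a probability measure with mean $U-\rho$, and its transform $g(t)=\int d\mu(u)/(u-t)$ satisfies $Utg^2+(t+\rho)g+1=0$. Put

$$w(t)=1+(t+\rho)g(t)=\int\frac{u+\rho}{u-t}\,d\mu(u).$$

Then $(w-1)^2=-(t+\rho)^2w/(Ut)$. By (3.10), the function $W_*(z)=\Delta w(z-1)$ therefore satisfies

$$W_*+\Delta^2/W_*=T. \tag{3.11}$$

For $0\le z<1$ we have $t+\rho>0$ and $g(t)>0$, so $W_*(z)>\Delta$. Since $T(\zeta)=1+\Delta^2$, the value $W_*(\zeta)$ is either $1$ or $\Delta^2$. As $\Delta<1$, it is 1.

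Let $\sigma$ be the image, under $u\mapsto u+1$, of the measure

$$\Delta\,\frac{u+\rho}{u+1-\zeta}\,d\mu(u).$$

Its mass is $W_*(\zeta)=1$, and $\int(\lambda-\zeta)\,d\sigma=\Delta U=a-\zeta$. Its transform is $m_*=(W_*-1)/(z-\zeta)$, so (3.11) says that $\Phi m_*=m_*$.

Next, $1-\zeta m_*(0)=W_*(0)>\Delta$, whereas $1-\zeta c=\theta\Delta$. Subtracting, and using $0<\zeta<1$, gives the bound on $c-m_*(0)$.

Finally, $\rho\ge1$ and $t_+\le4U$. Hence the density of $\sigma$ is at least $\Delta(U-\rho)/(4U)$ times the semicircle density. ∎

**Theorem 3.8.** *Fix $0<|r|<1$. There is a constant $C_r$ with the following property. For every sufficiently large $n$ there are $x_0$ and $H_0$ for which the OC method on $\frac12\|x\|^2$, with relative error $r$ in each line search, has*

$$\kappa(H_0)\le C_r\,n^5,\qquad \kappa(H_{n-1})\ge\frac{1}{C_r\,n^2}\Big(\frac{1+|r|}{1+r^2}\Big)^{2n}.$$

*Proof.* Let $P_0=1,P_1,\dots$ be the orthonormal polynomials of $\sigma$, and let $J$ be their $n\times n$ Jacobi matrix. Then $I\preceq J\preceq(1+4U)I$, and

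$$(J^{-1})_{11}=\max_{\deg P<n}\int(2P-\lambda P^2)\,d\sigma\le m_*(0).$$

Thus $\gamma=c-(J^{-1})_{11}$ lies in $[(1-\theta)\Delta,\,1]$. Put $v=(P_0(0),\dots,P_{n-1}(0))^T$. The three term recurrence gives $Jv=\beta e_n$, with $\beta\ne0$. Define

$$H_0^{-1}=J^{-1}+\gamma vv^T,\qquad x_0=H_0^{-1}e_1.$$

By the Sherman–Morrison formula, $H_0$ differs from $J$ only in its last diagonal entry, as in the construction of Gauss–Radau rules (Golub (1973)). Hence $\langle e_1,H_0^je_1\rangle=\int\lambda^jd\sigma$ for $j\le2n-2$.

*The iteration.* Let $a_k,c_k,m_k,W_k$ belong to the pair $(H_k,d_k)$. We claim that for $0\le k\le n-1$,

$$c_k=c,\qquad\|d_k\|=\theta^k,\qquad m_k(z)-m_*(z)=O(z^{-2(n-k)})\quad(z\to\infty). \tag{3.12}$$

The last estimate is meant for fixed $n$. The claim holds for $k=0$.

Suppose it holds for some $k\le n-2$. The first moments then agree, so $a_k=a$, and (3.8) and (3.9) apply. Both $W_k$ and $W_*$ are asymptotic to $-(a-\zeta)/z$, and so

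$$\Phi m_k-m_*=\frac{\Delta^2(m_k-m_*)}{W_kW_*}=O(z^{-2(n-k-1)}).$$

In particular $\Phi m_k\sim-1/z$. Comparing leading terms in (3.8) gives $\|d_{k+1}\|=\theta\|d_k\|$, and hence $m_{k+1}=\Phi m_k$. By (3.9), $c_{k+1}=\langle x_{k+1},d_{k+1}\rangle/\|d_{k+1}\|^2=c$. This proves (3.12).

*The final matrix.* By (1.1) and Lemma 2.3, both $d_{k+1}$ and the range of $H_{k+1}-H_k$ lie in the span of $d_k$ and $H_kd_k$. Since $H_0$ is tridiagonal, induction shows that $d_k$ lies in the span of $e_1,\dots,e_{k+1}$. The last coordinate of $x_{n-1}$ is therefore that of $x_0$, namely $1/\beta+\gamma v_n$. Consequently

$$\|x_{n-1}\|^2\ge\frac{4\gamma v_n}{\beta}=4\gamma\,(J^{-1})_{nn}\ge\frac{4\gamma}{1+4U}.$$

By (3.12), $\langle x_{n-1},H_{n-1}x_{n-1}\rangle=c\,\theta^{2n-2}=O(\theta_r^{2n})$. Thus $\lambda_1(H_{n-1})=O(n^2\theta_r^{2n})$, which gives the lower bound.

*The initial matrix.* We have $\kappa(H_0)\le(1+4U)(1+\|v\|^2)$, where

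$$\|v\|^2=\max_{\deg P<n}\ P(0)^2\Big/\!\int P^2d\sigma .$$

By Lemma 3.7, at the cost of a constant factor we may replace $\sigma$ here by the semicircle law. Its orthonormal polynomials are Chebyshev polynomials of the second kind. Their absolute values at $0$ are

$$\frac{\sinh(j+1)\eta}{\sinh\eta}\le(j+1)e^{j\eta},\qquad \cosh\eta=1+\frac{2(1+t_-)}{t_+-t_-}.$$

Since $t_-=\rho^2/t_+=O(1)$, we have $\eta=O(1/n)$. Hence $\|v\|^2=O(n^3)$ and $\kappa(H_0)=O(n^5)$. ∎

These steps satisfy

$$\langle\nabla f(\bar x),s\rangle=r\langle\nabla f(x),s\rangle,\qquad f(\bar x)-f(x)=\tfrac{1+r}2\langle\nabla f(x),s\rangle .$$

So for any positive curvature tolerance and any decrease constant at most $1/2$, a small $r>0$ makes them strong Wolfe steps.

A change of variables gives the same run with $H_0=I$ and $K(G)=O(n^5)$. The ordinary condition number $K(H_{n-1})\ge\kappa(H_{n-1})/K(G)$ is then also exponential in $n$.

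### 3.4 Growth and superlinear convergence

In a fixed dimension, Theorem 3.2 provides what the bounded deterioration argument of Broyden, Dennis and Moré (1973) requires.

**Theorem 3.9.** *Let $f$ be twice continuously differentiable near $x^*$, with $\nabla f(x^*)=0$ and $G=\nabla^2f(x^*)$ s.p.d. Suppose that $\|\nabla^2f(x)-G\|=O(\|x-x^*\|^p)$ for some $p>0$. If $(x_0,H_0)$ is close enough to $(x^*,G^{-1})$, then the iteration $x_{k+1}=x_k-H_k\nabla f(x_k)$ with any admissible updates, in particular the OC update, is well defined. It either terminates at $x^*$ or converges to $x^*$ Q-superlinearly.*

*Proof.* Take $G=I$, and put

$$\Psi(H,A)=\sum_i\big|\log\lambda_i(A^{1/2}HA^{1/2})\big|,\qquad\Psi_k=\Psi(H_k,I).$$

Let $G_k$ be the mean Hessian along the $k$th step, so that $y_k=G_ks_k$. Near $x^*$ this matrix is s.p.d. Theorem 3.2, with $S=\{1,\dots,n\}$, gives

$$\omega_k:=\Psi(H_k,G_k)-\Psi(H_{k+1},G_k)\ge0.$$

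By the minimax principle, $|\Psi(H,G_k)-\Psi(H,I)|\le n\|\log G_k\|$. Therefore

$$\Psi_{k+1}\le\Psi_k-\omega_k+2n\|\log G_k\|. \tag{3.13}$$

If $\Psi_k\le1/4$, then $\|H_k-I\|<1/3$, and so $\|x_{k+1}-x^*\|\le\frac12\|x_k-x^*\|$ near $x^*$. While this continues, the last terms of (3.13) have sum $O(\|x_0-x^*\|^p)$. For sufficiently good starting data, induction shows that $\Psi_k\le1/4$ for all $k$. It follows that $x_k\to x^*$ and $\sum\omega_k<\infty$.

Normalize the $k$th update with respect to $G_k$, as in Section 2. We bound $\omega_k$ below in terms of $\max(a,c)$. By duality we may suppose that $c\ge a$, so that $c\ge1$ and Case 2 is excluded.

If the update is in the convex class, then (2.2) applied to $H^{-1}$ shows that the trace of $H^{-1}$ falls by at least $c-1$. For large $k$ the eigenvalues of $H^{-1}$ are at most 2. Lemma 2.1 then gives $\omega_k\ge(c-1)/2$.

Otherwise $\phi>1$. The BFGS update has $D=c$, so by Lemma 2.1 it reduces $\Psi$ by at least $\log c$. Passing from it to $\bar H\succeq\bar H(1)$ raises $\Psi$ by at most $\log(D/c)$. Lemma 2.2 gives

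$$\omega_k\ge\log\frac{c^2}{2c-1}.$$

Both lower bounds increase strictly from $0$ for $c\ge1$. Since $\omega_k\to0$, we conclude that $\max(a,c)\to1$. In the original variables this gives

$$\langle y_k-H_k^{-1}s_k,\ H_k(y_k-H_k^{-1}s_k)\rangle=a-2b+c=o(b).$$

Now $y_k-H_k^{-1}s_k=\nabla f(x_{k+1})$, the matrices $H_k^{-1}$ are bounded, and $b=O(\|x_k-x^*\|^2)$. Hence $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$. ∎

## 4. Summary and recommendations

Both sides of the choice that Schnabel considered now have sharp constants. For $n>2$, staying in the convex class costs less than a factor 32/27 in Davidon's measure at each step. Leaving it can cost a factor arbitrarily close to $2^{n-2}$ in the true condition number over a run on a quadratic, and never more.

Local superlinear convergence does not separate the two choices, since Theorem 3.9 covers both. Dependence on the dimension does. By Theorem 3.8, no positive tolerance in the Wolfe curvature condition rules out exponential growth for the OC update, whereas the restricted update permits no growth at all on a quadratic. This supports Schnabel's recommendation for large problems. Lemma 3.6 shows that tests on well conditioned quadratics with exact line searches would not reveal the difference.

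Our examples are worst cases, and we make no claim about how often such growth occurs in practice. We have not determined whether the bound $O(n^5)$ in Theorem 3.8 can be replaced by a constant, as Lemma 3.3 shows it can when the directions are unrestricted.
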